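# On the limits of consistency of Bayesian variable selection based on g-prior when the true model is large

Claude

*Autonomous unpublished manuscript*

**Abstract** Consider variable selection in normal linear regression with unknown variance, when the number of regressors is proportional to the sample size $n$. We ask how large the true model can be if some g-prior is to give it posterior probability tending to one. Suppose that it has at most $\kappa n$ regressors, with coefficients of constant order. We prove that, over all mixtures of g-priors and all priors on the model space, the best order that can be guaranteed for minus the logarithm of this probability is exactly $n^{1-1/(2\kappa)}$. Thus consistency can be guaranteed if and only if $\kappa<1/2$. With equally probable models and $g=n^r$ the limit is $1/3$, and the values of $r$ for which the true model is selected need not form an interval. The limit $1/2$ also constrains unimodal spike and slab priors, even in orthogonal designs, but it is removed by a non-local prior.

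**Keywords** Model selection consistency · Loss efficiency · Mixtures of g-priors · Optimal rate · Non-local prior

## 1 Introduction

The Bayesian approach to variable selection attaches a probability to every subset of the regressors. A basic requirement is that, with enough data, nearly all of this probability should go to the true subset. We study this requirement when the size of the true subset is comparable to the number of observations.

Let $\mathbf y_n\sim N_n(\mathbf 1_n\beta_0+\mathbf X\boldsymbol\beta,\sigma^2I_n)$, where $\sigma^2$ is unknown and the $n\times p$ matrix $\mathbf X$ has centered columns $\mathbf x_1,\dots,\mathbf x_p$. For $\alpha\subseteq\{1,\dots,p\}$, the model $M_\alpha$ states that $\beta_j=0$ for $j\notin\alpha$. The true model is $M_{\alpha_c}$, where $\alpha_c$ is the support of $\boldsymbol\beta$, and we put $k=|\alpha_c|$. The prior of Zellner (1986) is

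$$p(\beta_0,\sigma^2|M_\alpha)=1/\sigma^2,\tag{1}$$

$$\boldsymbol\beta_\alpha|\beta_0,\sigma^2,M_\alpha\sim N\big(\mathbf 0,\,g\sigma^2(\mathbf X_\alpha'\mathbf X_\alpha)^{-1}\big).\tag{2}$$

Write $N=n-1$. Let $\mathbf y$ be the centered response, $P_\alpha$ the projection onto the span of $\mathbf X_\alpha$, and $R_\alpha=\|(I-P_\alpha)\mathbf y\|^2$. Up to a factor depending only on $n$, the marginal likelihood of $M_\alpha$ is

$$m_\alpha(\mathbf y)=(1+g)^{(N-|\alpha|)/2}\big(\|\mathbf y\|^2+gR_\alpha\big)^{-N/2}.\tag{3}$$

The posterior probability $p(M_\alpha|\mathbf y)$ is proportional to $p(M_\alpha)m_\alpha(\mathbf y)$. We denote its maximizer by $\hat\alpha$.

Consistency for fixed $p$ was studied by Fernández et al. (2001) and Liang et al. (2008). Mukhopadhyay et al. (2015) treated $p=O(n^b)$, $b<1$, with a bounded signal-to-noise ratio. They proved that $p(M_{\alpha_c}|\mathbf y)\to1$ for $g=n^r$, $r>4b$. Their Remarks 3 and 4 show that $g$ can be too small (of order $p^2$) and too large (of order $D^{n/p}$), and they recommend $g=n^2$.

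In their theory these two restrictions are far apart. In their simulations, however, the true model has up to $0.64n$ regressors, and the coefficients do not shrink as it grows. In such a regime the restrictions can meet. It is natural to ask where they meet, and whether the conflict can then be resolved by mixing over $g$ or by changing the prior on the models.

Earlier work does not answer this. For models of dimension proportional to $n$, Berger et al. (2003), Moreno et al. (2010) and Wang and Maruyama (2016) study a single Bayes factor. Moreno et al. (2015) allow $p=O(n)$ with a fixed true model, and Rossell (2022) gives rates for several priors on models of size $o(n)$. Yang and Womack (2019) reach true models of size $n/\log n$ with a particular mixture, and show that their procedure goes no further when the signal-to-noise ratio is bounded.

On the negative side, Johnson and Rossell (2012) showed that local priors can fail when $p$ grows faster than $\sqrt n$. For sparse true models this can be repaired by diffuse priors or by penalizing size (Narisetty and He 2014; Yang et al. 2016). We know of no earlier bound that holds for all such repairs at once.

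In Sect. 2 we determine the behavior of the method with $g=n^r$ and equally probable models. Section 3 contains the main result, a lower bound for $-\log p(M_{\alpha_c}|\mathbf y)$ valid for every mixture of g-priors and every prior on the models, together with a prior attaining it. In Sect. 4 we consider spike and slab priors and a non-local prior. The choice of $g$ is discussed in Sect. 5, and Sect. 6 has some concluding remarks. Theorem 2 is proved in the text, and the other theorems in the Appendix (Sect. 7).

## 2 The case of equally probable models

Our results are unaffected by changes of location and scale, so we take the true values to be $\beta_0=0$ and $\sigma=1$. Then $\mathbf y=\boldsymbol\mu+\mathbf e$, where $\boldsymbol\mu=\mathbf X\boldsymbol\beta$ and $\mathbf e$ is standard normal on the $N$-dimensional space orthogonal to $\mathbf 1_n$. The following assumptions are in force throughout.

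**(C.1)** $p/n\to\gamma\in(0,1)$, and the eigenvalues of $\mathbf X'\mathbf X/n$ lie in $[1/B,B]$ for a constant $B\ge1$.

**(C.2)** For constants $t>0$ and $K\ge4B/(1-\gamma)$,
$$n\beta_j^2\ge n^t\ \text{ for all } j\in\alpha_c,\qquad \|\boldsymbol\mu\|^2\le Kn^{1+t}.$$

*Remark 1* Independent normal regressors satisfy (C.1) with probability tending to one (Bai and Yin 1993). In (C.2), $n^t$ is the order of the signal-to-noise ratio when $k$ is proportional to $n$. The main case is $t=1$, which corresponds to coefficients of constant order. For every $t>0$, thresholding the least squares estimates in the full model recovers $\alpha_c$. The failures described below are therefore not due to a lack of information.

Let $nL_n(\alpha)$ be the squared distance between $E(\mathbf y_n)$ and its least squares estimate under $M_\alpha$. The *loss ratio* is $L_n(\hat\alpha)/\min_\alpha L_n(\alpha)$.

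**Theorem 1** *Let all models be equally probable, let $g=n^r$ with $r>0$, and suppose that $k/n\to\kappa\in(0,\gamma)$. Put*
$$v=1-\kappa+\lim_{n\to\infty}\frac{\|\boldsymbol\mu\|^2}{ng}.$$
*Thus $v=\infty$ for $r<t$ and $v=1-\kappa$ for $r>t$; for $r=t$, assume that the limit exists. Then the following hold, with convergence in probability.*

- **(a)** *If $r\kappa<t$, the loss ratio tends to one. If $r\kappa>t$, it tends to infinity and $|\hat\alpha|/n\to0$.*
- **(b)** *$P(\hat\alpha=\alpha_c)$ tends to one if $r\kappa<t$ and $rv>2$. It tends to zero if $r\kappa>t$ or $rv<2$.*
- **(c)** *$p(M_{\alpha_c}|\mathbf y)$ tends to one if $r\kappa<t$ and $r\min(v,1)>2$. It tends to zero if $r\kappa>t$ or $r\min(v,1)<2$.*

For $t=1$ the theorem gives the following picture.

| Range of $r$ | $P(\hat\alpha=\alpha_c)$ | Posterior probability of $M_{\alpha_c}$ | Loss ratio |
|---|---|---|---|
| $0<r<1$ | $\to1$ | $\to0$ | $\to1$ |
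| $1<r<\min\{2/(1-\kappa),\,1/\kappa\}$ | $\to0$ | $\to0$ | $\to1$ |
| $2/(1-\kappa)<r<1/\kappa$ | $\to1$ | $\to1$ | $\to1$ |
| $r>1/\kappa$ | $\to0$ | $\to0$ | $\to\infty$ |

The third range is non-empty exactly when $\kappa<1/3$. For $\kappa>1/3$, the posterior probability of the true model tends to zero for every $r>0$.

*Remark 2* The number $v$ is the limit of the posterior estimate of $\sigma^2$ under the true model. A large $g$ makes it too small, an effect of conjugate priors discussed by Moran et al. (2019). A small $g$ makes it large, which keeps spurious regressors out of $\hat\alpha$; see Som et al. (2014) for related effects of strong signals. The failure for $r\kappa>t$ is an analogue of the known inconsistency of Bayes factors against the null model.

## 3 The case of mixtures and general prior probabilities

We now let $g$ have an arbitrary distribution $\nu_\alpha$ on $(0,\infty)$ under $M_\alpha$. The distributions $\nu_\alpha$ and the probabilities $p(M_\alpha)$ may depend in any way on $n$, $\mathbf X$ and $\alpha$. For $0<\kappa<\gamma$, let $\Theta_n(\kappa)$ be the set of $\boldsymbol\beta$ satisfying (C.2) with $k\le\kappa n$. Define
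$$\Lambda_n=-\log p(M_{\alpha_c}|\mathbf y),\qquad c=\frac{t}{2\kappa}.$$

### 3.1 A lower bound

**Theorem 2** *For every choice of the $\nu_\alpha$ and the $p(M_\alpha)$, and every positive sequence $\lambda_n=o(n^{1-c})$,*
$$\inf_{\boldsymbol\beta\in\Theta_n(\kappa)}P_{\boldsymbol\beta}(\Lambda_n\le\lambda_n)\to0.$$

The proof compares a model with its supermodels. This comparison underlies the model priors of Womack et al. (2025) and Womack and Taylor-Rodríguez (2026). Here we show that it forces a penalty on each added regressor, whatever the prior, and that these penalties add up to more than the likelihood can repay. The difficulty is that different comparisons are made at different data. Convexity allows us to combine them with a bounded loss at each step.

*Proof of Theorem 2.* Put $\rho_\alpha=R_\alpha/\|\mathbf y\|^2$. By (3), $p(M_\alpha|\mathbf y)$ is proportional to $\psi_\alpha(\rho_\alpha)$, where
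$$\psi_\alpha(\rho)=p(M_\alpha)\int(1+g)^{(N-|\alpha|)/2}(1+g\rho)^{-N/2}\,\nu_\alpha(dg),\qquad0<\rho\le1.$$
Sums and mixtures of log-convex functions are log-convex. Hence, if $p(M_\alpha)>0$, the function $F_\alpha=\log\psi_\alpha$ satisfies
$$F_\alpha\text{ is convex},\qquad-\frac n{2\rho}\le F_\alpha'(\rho)\le0.\tag{4}$$

Suppose that the assertion is false. Then for some $\epsilon>0$ and infinitely many $n$,
$$P_{\boldsymbol\beta}(\Lambda_n\le\lambda)\ge\epsilon\quad\text{for all }\boldsymbol\beta\in\Theta_n(\kappa),\tag{5}$$
where $\lambda=\lambda_n$. We consider only such $n$, taken sufficiently large. Constants $C$ may depend on $\epsilon$, but not on $n$ or $\alpha$. Put $d=\lceil\lambda\rceil$ and $x=n^{-t}/K$. Note that $d\log n=o(n)$.

*Step 1.* Let $1\le|\alpha|\le\kappa n$ and $\rho_0\in[x,4x]$. Choose $\boldsymbol\beta$ with support $\alpha$ and equal non-zero coordinates so that
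$$\frac{N-|\alpha|}{N+\|\boldsymbol\mu\|^2}=\rho_0.$$
Since $K(1-\kappa)>4B$, we have $Bn^{1+t}\le\|\boldsymbol\mu\|^2\le Kn^{1+t}$. Also $\|\boldsymbol\mu\|^2\le Bn^2\beta_j^2$ for $j\in\alpha$. Thus $\boldsymbol\beta\in\Theta_n(\kappa)$, and (5) shows that $p(M_\alpha)>0$.

Under this $\boldsymbol\beta$, the variables $R_\alpha$ and $\|\mathbf y\|^2$ have means $N-|\alpha|$ and $N+\|\boldsymbol\mu\|^2$, and each variance is at most four times the corresponding mean. By Chebyshev's inequality there is a constant $C_\epsilon$ such that
$$P_{\boldsymbol\beta}(|\rho_\alpha-\rho_0|>\Delta)<\epsilon,\qquad\Delta=C_\epsilon x/\sqrt n.$$
By (5), there is therefore an outcome $\mathbf y$ with
$$p(M_\alpha|\mathbf y)\ge e^{-\lambda}\quad\text{and}\quad|\rho_\alpha-\rho_0|\le\Delta.\tag{6}$$

*Step 2.* Suppose also that $|\alpha|+d\le\kappa n$. Let $\Psi_\alpha$ be the sum of the $\psi_{\alpha'}$ over all $\alpha'\supset\alpha$ with $|\alpha'|=|\alpha|+d$. We have $\rho_{\alpha'}\le\rho_\alpha$, and each $\psi_{\alpha'}$ is non-increasing. So for the outcome in (6), the inequality
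$$\Psi_\alpha(\rho)\le(e^\lambda-1)\psi_\alpha(\rho)\tag{7}$$
holds at $\rho=\rho_\alpha$. Both sides of (7) are non-random functions. It follows that every closed subinterval of $[x,4x]$ of length $2\Delta$ contains a point at which (7) holds.

Given $\rho\in[2x,3x]$, take such points $\rho_1\in[\rho-2\Delta,\rho]$ and $\rho_2\in[\rho,\rho+2\Delta]$, and write $\rho=\vartheta\rho_1+(1-\vartheta)\rho_2$ with $0\le\vartheta\le1$. The function $\log\Psi_\alpha$ is convex, and $F_\alpha(\rho_i)\le F_\alpha(\rho)+F_\alpha'(\rho_i)(\rho_i-\rho)$. Therefore
$$\begin{aligned}\log\Psi_\alpha(\rho)-\log(e^\lambda-1)&\le\vartheta F_\alpha(\rho_1)+(1-\vartheta)F_\alpha(\rho_2)\\&\le F_\alpha(\rho)+2\Delta\{F_\alpha'(\rho+2\Delta)-F_\alpha'(\rho-2\Delta)\}.\end{aligned}\tag{8}$$
By (4), the average of the last term over $[2x,3x]$ is
$$\frac{2\Delta}x\left\{\int_{3x-2\Delta}^{3x+2\Delta}F_\alpha'-\int_{2x-2\Delta}^{2x+2\Delta}F_\alpha'\right\}\le\frac{2\Delta}x\cdot4\Delta\cdot\frac n{2x}=4C_\epsilon^2.$$

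Let $\bar F_\alpha$ be the average of $F_\alpha$ over $[2x,3x]$. By the inequality of arithmetic and geometric means, the mean of the $F_{\alpha'}$ is at most $\log\Psi_\alpha-\log\binom{p-|\alpha|}d$. Further,
$$\log\binom{p-|\alpha|}d-\log(e^\lambda-1)\ge d\{\log(n/\lambda)-C\}.\tag{9}$$
To see (9), use $\binom md\ge(m/d)^d$ and the fact that $p-|\alpha|$ is of order $n$. If $\lambda\le1$, then $d=1$ and $e^\lambda-1\le2\lambda$. If $\lambda>1$, then $\lambda\le d\le2\lambda$.

Averaging (8), we conclude that some $\alpha'\supset\alpha$ with $|\alpha'|=|\alpha|+d$ satisfies
$$\bar F_{\alpha'}\le\bar F_\alpha-d\{\log(n/\lambda)-C\}.\tag{10}$$

*Step 3.* Write $\log(n/\lambda)=c\log n+s_n$, so that $s_n\to\infty$. Start from a model $\alpha_0$ of size one, and apply (10) as long as the size remains at most $\kappa n$. The last model $\alpha_1$ satisfies
$$\bar F_{\alpha_0}-\bar F_{\alpha_1}\ge(\kappa n-d-1)(c\log n+s_n-C)\ge\frac t2n\log n+\frac\kappa2ns_n.\tag{11}$$
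Take the outcome in (6) for $\alpha=\alpha_1$ and $\rho_0=2x$. Then $\rho_{\alpha_1}\ge x$ and $\rho_{\alpha_0}\le1$, so (4) gives
$$F_{\alpha_1}(\rho_{\alpha_1})\le\bar F_{\alpha_1}+\frac n2\log3,\qquad F_{\alpha_0}(\rho_{\alpha_0})\ge\bar F_{\alpha_0}+\frac n2\log x.$$
As $\log x=-t\log n-\log K$, we obtain from (6) and (11) that
$$\lambda\ge F_{\alpha_0}(\rho_{\alpha_0})-F_{\alpha_1}(\rho_{\alpha_1})\ge\frac\kappa2ns_n-Cn.$$
This contradicts $\lambda=o(n)$. □

*Remark 3* Only (4) was used, and right derivatives suffice. The theorem therefore also covers the local empirical Bayes choice of $g$, where the integral defining $\psi_\alpha$ becomes a supremum. It also covers normalized information criteria, with weights $R_\alpha^{-n/2}e^{-\mathrm{pen}(\alpha)}$ for any non-random penalty.

*Remark 4* The failure is not caused by small models with very large coefficients. Starting Step 3 at size $\lceil\eta n\rceil$, where $0<\eta<\kappa$, gives the theorem with $c=t/\{2(\kappa-\eta)\}$. For $t=1$, this version uses only vectors whose non-zero coordinates are equal and lie in $[1,(BK/\eta)^{1/2}]$.

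### 3.2 Attainment of the bound

No mixing is needed to attain the order $n^{1-c}$.

**Theorem 3** *Let $g=n^t/(8B)$ and*
$$p(M_\alpha)\propto|\alpha|!\,\big(H\sqrt{1+g}\;n^{-1-c}\big)^{|\alpha|},\tag{12}$$
*where $H$ is a sufficiently large constant. Then, whenever $\lambda_n/n^{1-c}\to\infty$,*
$$\inf_{\boldsymbol\beta\in\Theta_n(\kappa)}P_{\boldsymbol\beta}(\Lambda_n\le\lambda_n)\to1.$$

**Corollary 1** *There exist a mixture of g-priors and a prior on the models for which $p(M_{\alpha_c}|\mathbf y)\to1$ in probability, uniformly over $\Theta_n(\kappa)$, if and only if $\kappa<t/2$. If $\kappa>t/2$, then for every such choice of priors there are $\boldsymbol\beta_n\in\Theta_n(\kappa)$ under which $p(M_{\alpha_c}|\mathbf y)\to0$ in probability.*

*Proof* Uniform consistency means that $\inf P_{\boldsymbol\beta}(\Lambda_n\le\lambda_n)\to1$ for some $\lambda_n\to0$. By Theorems 2 and 3, this is possible exactly when $c>1$. If $c<1$, apply Theorem 2 with $\lambda_n=\log n$. □

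## 4 Other priors on the coefficients

### 4.1 Spike and slab priors

The obstruction is not peculiar to the form (2). Keep (1) and allow arbitrary $p(M_\alpha)$. We call the prior *unimodal* if, under each $M_\alpha$, either $\boldsymbol\beta_\alpha$ or $\boldsymbol\beta_\alpha/\sigma$ is independent of $(\beta_0,\sigma)$ and has a density that is even in each coordinate and non-increasing in its absolute value. This includes independent normal, Laplace and Cauchy slabs, with any hyperpriors on their scales.

**Theorem 4** *Suppose that $\mathbf X'\mathbf X=nI_p$. For every sequence of unimodal priors and every $\zeta<1$,*
$$\limsup_{n\to\infty}\ \inf_{\boldsymbol\beta\in\Theta_n(\kappa)}P_{\boldsymbol\beta}(\Lambda_n\le n^\zeta)\le\frac c{1-\zeta}.$$

The bound is less than one when $\zeta<1-c$. Thus these priors cannot improve the exponent of Theorem 3, and none of them is uniformly consistent when $\kappa>t/2$.

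### 4.2 A non-local prior

Non-local priors vanish near zero. One way to construct them is by truncation (Rossell and Telesca 2017). Take equally probable models and the priors (1) and (2), and condition the joint prior of $(\alpha,\boldsymbol\beta_\alpha)$, given $(\beta_0,\sigma)$, on
$$\mathcal E=\{n\beta_j^2\ge\sqrt g\,\sigma^2\text{ for all }j\in\alpha\}.$$
The prior probability of $\mathcal E$ does not depend on $(\beta_0,\sigma)$.

**Theorem 5** *Let $g=n^r$ with $0<r\le t$. Under the truncated prior, $p(M_{\alpha_c}|\mathbf y)\to1$ in probability, uniformly over all $\boldsymbol\beta$ satisfying (C.2), whatever the size of the true model.*

## 5 On the choice of g

We describe the consequences for $t=1$ and a true model of size proportional to $n$.

With equally probable models, $g=n^2$ selects a wrong model with probability tending to one, for every $\kappa\in(0,\gamma)$. For $\kappa<1/2$ this does little harm to estimation, since the loss ratio tends to one. For $\kappa>1/2$, almost all the true regressors are discarded. This does not contradict the theorems of Mukhopadhyay et al. (2015), but it limits the extension of their recommendation to larger problems of this kind.

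If only the selected model matters, $g=\sqrt n$ succeeds for every $\kappa$, although the probability reported for that model tends to zero. This relies on the lower bound in (C.2), and need not hold if some coefficients are much smaller than the others.

If the reported probability matters too, equal prior probabilities suffice for $\kappa<1/3$. Taking $g$ of order $n$ and placing the remaining penalty in the prior on the models, as in (12), extends the range to $\kappa<1/2$. Beyond that point no tuning of a mixture of g-priors guarantees consistency, while the truncated prior with $g=n$ does.

## 6 Concluding remarks

When the error variance is unknown, a small model can explain the signal as noise, at a cost in likelihood of about $n^{tn/2}$. This is all that is available to pay for the penalties on $\kappa n$ true regressors. Each penalty can therefore be only about $n^{t/(2\kappa)}$, while the number of spurious regressors to be excluded is of order $n$. Theorems 2 and 3 show that the resulting order $n^{1-t/(2\kappa)}$ is exact.

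We have not treated the boundary cases of Theorem 1, the global empirical Bayes choice of $g$, or the case $p\ge n$. It would also be of interest to know whether the bound in Theorem 4 can be replaced by zero for $\zeta<1-c$.

## 7 Appendix

We work along an arbitrary sequence of vectors $\boldsymbol\beta$ satisfying (C.2), which gives the required uniformity. The letters $C$ and $\delta$ denote positive constants, free of $n$, $\alpha$ and $\boldsymbol\beta$, that may change from line to line. Inequalities are asserted for large $n$.

For a model $\alpha$, put
$$\alpha^+=\alpha\cup\alpha_c,\quad\alpha^-=\alpha\cap\alpha_c,\quad d=|\alpha\setminus\alpha_c|,\quad h=|\alpha_c\setminus\alpha|,\quad q=d+h,$$
$$Q_\alpha=R_{\alpha_c}-R_{\alpha^+},\qquad D_\alpha=R_\alpha-R_{\alpha^+},\qquad S_\alpha=R_\alpha+\|\mathbf y\|^2/g.$$
Note that $Q_\alpha=\|(P_{\alpha^+}-P_{\alpha_c})\mathbf e\|^2\sim\chi^2_d$. We shall use the Chernoff bound
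$$P(\chi^2_q>z)\le2^{q/2}e^{-z/4}.\tag{13}$$

**Lemma 1** *With probability tending to one, the following hold for all $\alpha$.*

- **(a)** *$\|(P_{\alpha^+}-P_{\alpha^-})\mathbf e\|^2\le12q\log(3n/q)$ if $q\ge1$. Also $Q_\alpha\le Cd\log n$ and $Q_\alpha^2\le Cdn$.*
- **(b)** *$\|(I-P_\alpha)\boldsymbol\mu\|^2\ge hn^t/B$. If $d\le hn^{t/2}$, then $D_\alpha\ge hn^t/(4B)$.*
- **(c)** *$R_\alpha\ge\delta n$, $R_{\alpha^+}\le\|\mathbf e\|^2\le2n$, and $kn^t/(4B)\le\|\mathbf y\|^2\le2Kn^{1+t}$.*

*Proof* There are $\binom pq\le(3n/q)^q$ models with a given $q$. By (13), the first claim in (a) fails with probability at most $\sum_{q=1}^p\{\sqrt2(q/3n)^2\}^q$, which tends to zero. Apply that claim to $\alpha^+$ to get the bounds on $Q_\alpha$, noting that $z\log^2(3/z)$ is bounded on $(0,1]$.

The vector $(I-P_\alpha)\boldsymbol\mu$ is a linear combination of the columns of $\mathbf X$ with coefficient $\beta_j$ for each $j\notin\alpha$. So (C.1) and (C.2) give the first claim in (b). Next,
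$$D_\alpha=\|(I-P_\alpha)\boldsymbol\mu+(P_{\alpha^+}-P_\alpha)\mathbf e\|^2.\tag{14}$$
If $d\le hn^{t/2}$, the second vector has squared length at most $Chn^{t/2}\log n$ by (a). This proves (b).

For (c), the residual sum of squares of the full model is $\chi^2_{N-p}$, and $\|\mathbf e\|^2\sim\chi^2_N$. The bounds on $\|\mathbf y\|^2$ follow from $\|\mathbf y\|^2\ge D_\emptyset$ and (C.2). □

In Theorems 1, 3 and 5, $g$ is a constant multiple of $n^r$, with $r=t$ in Theorem 3. Before any truncation, the posterior probabilities are proportional to
$$w_\alpha=\omega_1\cdots\omega_{|\alpha|}\,S_\alpha^{-N/2},\qquad n^{-c_1}\le\omega_i\le n^{-c_2},\tag{15}$$
for some constants $c_1,c_2>0$. Put $u=\min(r,t)$. Call $\alpha$ *negligible* if $w_\alpha\le4^{-n}w_{\alpha_c}$. The negligible models have total weight at most $2^{-n}w_{\alpha_c}$.

**Lemma 2** *For each $A>0$ there is a constant $C_0$, depending on the $\omega_i$ only through $c_1$, with the following property. Suppose that*
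$$\prod_{i\in I}\omega_i\ge e^{C_0n}n^{-un/2}\quad\text{whenever }|I|\le k.\tag{16}$$
*Then, with probability tending to one, every non-negligible $\alpha$ satisfies*
$$w_\alpha\le2^dn^{-Ah}w_{\alpha^+}\qquad\text{and}\qquad d\le C_1n/\log n,\tag{17}$$
*where $C_1$ is a constant. The factor $2^d$ may be omitted if $d\le h$.*

*Proof* Work on the event of Lemma 1. As $S_{\alpha_c}/S_{\alpha^+}\le R_{\alpha_c}/R_{\alpha^+}\le C$,
$$w_{\alpha^+}\le n^{-c_2d}e^{Cn}w_{\alpha_c}.\tag{18}$$
Also,
$$\frac{w_\alpha}{w_{\alpha^+}}=\frac{(1+D_\alpha/S_{\alpha^+})^{-N/2}}{\omega_{|\alpha|+1}\cdots\omega_{|\alpha|+h}}.\tag{19}$$
If $d>hn^{t/2}$, this ratio is at most $n^{c_1h}\le2^dn^{-Ah}$.

Suppose that $d\le hn^{t/2}$. Since $S_{\alpha^+}\le Cn^{1+t-u}$, Lemma 1(b) shows that the numerator in (19) is at most $e^{-f(h)}$, where
$$f(h)=\tfrac N2\log(1+\delta hn^{u-1}).$$
Put $\eta=u/\{4(c_1+A)\}$. Then $f(\eta n)\ge\frac u2n\log n-Cn$.

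For $h\le\eta n$, concavity gives $f(h)\ge hf(\eta n)/(\eta n)\ge(c_1+A)h\log n$, so (19) is at most $n^{-Ah}$. For $h>\eta n$, (16) shows that (19) is at most $e^{(C-C_0)n}$. In that case $\alpha$ is negligible by (18), provided $C_0$ is large enough.

This proves the first part of (17). Together with (18), it gives $4^{-n}<(2n^{-c_2})^de^{Cn}$ for non-negligible $\alpha$, which implies the second part. □

**Lemma 3** *In the setting of Lemma 2, let $\bar\omega=\max\{\omega_i:i\le k+C_1n/\log n\}$. Let $b$ and $\theta$ be bounded positive sequences with $b\theta<1$, and suppose that $N/S_{\alpha_c}\le b+1/\log n$ with probability tending to one. Put*
$$\tau=n\bar\omega^\theta(1-b\theta)^{-1/2}.$$

- **(a)** *If $\tau\to0$, then $P(\hat\alpha=\alpha_c)\to1$.*
- **(b)** *If $\theta\le1$, then $\Lambda_n=O_p(n^{1-A}+\tau/\theta)$.*

*Proof* By Lemma 1, with probability tending to one,
$$\frac N2\log\frac{S_{\alpha_c}}{S_{\alpha^+}}\le\frac{NQ_\alpha}{2S_{\alpha^+}}=\frac{NQ_\alpha}{2S_{\alpha_c}}+\frac{NQ_\alpha^2}{2S_{\alpha_c}S_{\alpha^+}}\le\frac{bQ_\alpha}2+Cd$$
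for all $\alpha$. By (17), every non-negligible $\alpha$ then satisfies
$$w_\alpha/w_{\alpha_c}\le n^{-Ah}T_{\alpha^+},\qquad T_{\alpha^+}=(C\bar\omega)^de^{bQ_\alpha/2}.\tag{20}$$
Here $T_{\alpha_c}=1$. The chi-square moment generating function gives
$$E\sum_{\alpha\supseteq\alpha_c}T_\alpha^\theta=\big\{1+(C\bar\omega)^\theta(1-b\theta)^{-1/2}\big\}^{p-k}\le e^{C\tau}.\tag{21}$$
If $\tau\to0$, Markov's inequality shows that $T_\alpha<1$ for all $\alpha\supsetneq\alpha_c$ with probability tending to one. Part (a) follows from (20).

For (b), summing (20) gives $e^{\Lambda_n}\le2^{-n}+(1+n^{-A})^k\sum_{\alpha\supseteq\alpha_c}T_\alpha$. Since $\theta\le1$,
$$\Lambda_n\le2^{-n}+n^{1-A}+\theta^{-1}\log\sum_{\alpha\supseteq\alpha_c}T_\alpha^\theta.$$
The last term is non-negative. By (21) and Jensen's inequality, its mean is at most $C\tau/\theta$. □

*Proof of Theorem 1.* Here $\omega_i=\omega=(1+g)^{-1/2}$ for all $i$. Since $\|\boldsymbol\mu\|^2$ is of order $n^{1+t}$, we have $\|\mathbf y\|^2/\|\boldsymbol\mu\|^2\to1$, and hence $S_{\alpha_c}/N\to v$, in probability. Also
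$$nL_n(\alpha)-nL_n(\alpha_c)=\|(I-P_\alpha)\boldsymbol\mu\|^2+\|P_\alpha\mathbf e\|^2-\|P_{\alpha_c}\mathbf e\|^2.\tag{22}$$
By Lemma 1(b), and Lemma 1(a) applied to $\alpha^-$, this is at least $hn^t/B-Ch\log n\ge0$. So $\alpha_c$ minimizes $L_n$ with probability tending to one. As $nL_n(\alpha_c)\sim\chi^2_{k+1}$, the minimum tends to $\kappa$.

*Positive assertions.* Let $r\kappa<t$. Then $r\kappa<u$, so (16) holds for every $C_0$. If $rv>2$, choose constants with $2/r<\theta<1/b<v$. Then $\tau\to0$, and Lemma 3(a) gives the first assertion of (b). If also $r>2$, we may take $\theta\le1$, and Lemma 3(b) with $A=2$ gives the first assertion of (c).

For $r<t$, the first assertion of (a) follows from (b). Let $r\ge t$, and consider $\alpha=\hat\alpha$. This model is not negligible and has $w_\alpha\ge w_{\alpha^+}$. So (17) with $A=1$ gives $h\log n\le d=o(n)$. By (19),
$$\tfrac N2\log(1+D_\alpha/S_{\alpha^+})\le h\log(1/\omega)=o(n).$$
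Since $S_{\alpha^+}\le Cn$, we get $D_\alpha=o(n)$. As $q=o(n)$, Lemma 1(a) and (14) show that $\|(I-P_\alpha)\boldsymbol\mu\|^2$ and $Q_\alpha$ are $o(n)$. Their sum bounds (22), so the loss ratio tends to one.

*The case $r\kappa>t$.* Choose $\eta>0$ with $r(\kappa-\eta)>t$. For every $\alpha$,
$$w_\alpha/w_\emptyset\le\omega^{|\alpha|}\big(\|\mathbf y\|^2/R_\alpha\big)^{N/2}.$$
If $h\le\eta n$, Lemma 1(c) bounds the logarithm of this by $\{t-r(\kappa-\eta)+o(1)\}\frac n2\log n$, which tends to $-\infty$. Hence $p(M_{\alpha_c}|\mathbf y)\to0$, and $\hat\alpha$ omits more than $\eta n$ true regressors.

For models with $h>\eta n$, Lemma 1 gives $L_n(\alpha)\ge\eta n^t/B$ and $R_\alpha\ge\delta n^{1+t}$. The first bound shows that the loss ratio diverges. The second gives $1\le w_{\hat\alpha}/w_\emptyset\le\omega^{|\hat\alpha|}e^{Cn}$, so $|\hat\alpha|\le Cn/\log n$.

*The case $r<2$.* Since $S_\alpha\le S_{\alpha_c}$ for $\alpha\supseteq\alpha_c$, we have $e^{\Lambda_n}\ge(1+\omega)^{p-k}\to\infty$.

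*The case $rv<2$.* For $j\notin\alpha_c$, let $Z_j$ be the inner product of $\mathbf e$ with the unit vector along $(I-P_{\alpha_c})\mathbf x_j$. The Gram matrix of the vectors $(I-P_{\alpha_c})\mathbf x_j/\sqrt n$ is a Schur complement of $\mathbf X'\mathbf X/n$, so its eigenvalues lie in $[1/B,B]$. The correlation matrix of the $Z_j$ therefore has norm at most $B^2$.

Fix $\eta\in(0,1)$. Each row of this matrix has at most $B^4/\eta^2$ entries exceeding $\eta$. We can thus choose, one at a time, at least $(p-k)\eta^2/B^4$ of the $Z_j$ with pairwise correlations at most $\eta$. By the inequality of Slepian (1962), their maximum is stochastically at least that of equally many standard normal variables with common correlation $\eta$. Hence $\max_jZ_j^2\ge\{2(1-\eta)-o_p(1)\}\log n$, and
$$\max_{j\notin\alpha_c}\frac{w_{\alpha_c\cup\{j\}}}{w_{\alpha_c}}\ge\omega\exp\Big(\frac{N\max_jZ_j^2}{2S_{\alpha_c}}\Big)\ge n^{(1-\eta)/v-r/2-o_p(1)}.$$
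This diverges for small $\eta$, which completes the proof of (b) and (c). □

*Proof of Theorem 3.* Now (15) holds with $\omega_i=Hn^{-c}\,i/n$. For $H\ge1$ we may take $c_1=c+1$ and $c_2=c/2$, and we have $u=t$. Let $C_0$ be the constant of Lemma 2 for $A=c$. If $|I|=m\le\kappa n$, then
$$\prod_{i\in I}\omega_i\ge(Hn^{-c})^m\frac{m!}{n^m}\ge H^{\kappa n}n^{-tn/2}e^{-n}.$$
So (16) holds once $\kappa\log H\ge C_0+1$.

By Lemma 1(c), $\|\mathbf y\|^2/g\ge2k$. Thus $S_{\alpha_c}\ge N+k-n^{2/3}$ with probability tending to one, and Lemma 3 applies with
$$b=\frac N{N+k},\qquad\theta=1-\frac1{\log n}.$$
Put $\ell=k/n+1/\log n$. Then $\bar\omega\le Cn^{-c}\ell$ and $1-b\theta\ge\max(1-b,1-\theta)\ge\ell/4$. Therefore
$$\tau\le Cn^{1-c\theta}\ell^{\theta-1/2}\le Cn^{1-c}.$$
Lemma 3(b) gives $\Lambda_n=O_p(n^{1-c})$. □

*Proof of Theorem 4.* Put $\mathbf z=\mathbf X'\mathbf y/\sqrt n$. The posterior probabilities are proportional to
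$$w_\alpha(\mathbf y)=p(M_\alpha)\int_0^\infty\sigma^{-N-1}e^{-R_\alpha/(2\sigma^2)}\phi_\alpha(\mathbf z_\alpha,\sigma)\,d\sigma,\tag{23}$$
where $\phi_\alpha$ is the prior mean, given $\sigma$, of $\exp\{-\|\mathbf z_\alpha-\sqrt n\boldsymbol\beta_\alpha\|^2/(2\sigma^2)\}$.

The convolution of two even unimodal functions on the line is even and unimodal. Applied in each coordinate, this shows that $\phi_\alpha$ is non-increasing in every $|z_j|$. Further, $\phi_\alpha$ is non-decreasing in $\sigma$. This is immediate if $\boldsymbol\beta_\alpha$ is independent of $\sigma$. In the other case it holds because $\phi_\alpha$ is a function of $\mathbf z_\alpha/\sigma$.

Let $\lambda=n^\zeta$, $d=\lceil\lambda\rceil$ and $J=\lfloor\kappa n/d\rfloor$. Order the regressors uniformly at random, independently of $\mathbf e$. For $1\le i\le J$, let $\alpha_i$ consist of the first $id$ of them, and put
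$$\mathbf y^{(i)}=\mathbf e+n^{(t-1)/2}\sum_{j\in\alpha_i}\mathbf x_j,\qquad\Lambda^{(i)}=-\log p(M_{\alpha_i}|\mathbf y^{(i)}).$$
The corresponding coefficient vectors belong to $\Theta_n(\kappa)$. So $P(\Lambda^{(i)}\le\lambda)\ge\epsilon_n$, where $\epsilon_n$ is the infimum in the theorem.

Let $\Omega$ be the event that $\max_j|\mathbf x_j'\mathbf e|/\sqrt n\le n^{t/2}/2$ and that the residual sum of squares of the full model is at least $(1-\gamma)n/2$. Then $P(\Omega)\to1$. On $\Omega$, for $i<l$,
$$w_{\alpha_l}(\mathbf y^{(l)})\le w_{\alpha_l}(\mathbf y^{(i)}),\qquad w_{\alpha_i}(\mathbf y^{(i)})\le(Cn^t)^{N/2}w_{\alpha_i}(\mathbf y^{(l)}).\tag{24}$$
Indeed, passing from $\mathbf y^{(i)}$ to $\mathbf y^{(l)}$ leaves $R_{\alpha_l}$ unchanged and decreases no $|z_j|$, which gives the first inequality. It also leaves $\mathbf z_{\alpha_i}$ unchanged and multiplies $R_{\alpha_i}$ by some $\Gamma\in[1,Cn^t]$. The substitution $\sigma\mapsto\sqrt\Gamma\sigma$ in (23) then gives the second.

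Given $\mathbf e$ and $\alpha_i$, each $\alpha_l$ with $l>i$ is uniform on the supersets of $\alpha_i$ of size $ld$. There are at least $V=\binom{p-Jd+d}d$ of these. Hence, when $\Lambda^{(i)}\le\lambda$,
$$E\Big\{\sum_{l>i}w_{\alpha_l}(\mathbf y^{(i)})\,\Big|\,\mathbf e,\alpha_i\Big\}\le\frac{e^\lambda-1}V\,w_{\alpha_i}(\mathbf y^{(i)}).$$
Define $G$ by $e^{-G}=(e^\lambda-1)(\log n)/V$. As in (9), $G\ge d\{1-\zeta-o(1)\}\log n$. Call $i$ *good* if $\Lambda^{(i)}\le\lambda$ and
$$\sum_{l>i}w_{\alpha_l}(\mathbf y^{(i)})\le e^{-G}w_{\alpha_i}(\mathbf y^{(i)}).$$
By Markov's inequality, the number $U$ of good indices has $E(U)/J\ge\epsilon_n-1/\log n$.

On $\Omega$, the first inequality in (24) shows that $w_{\alpha_i}(\mathbf y^{(i)})$ falls by a factor of at least $e^G$ from each good index to the next. If $U\ge2$, let $i$ and $l$ be the first and last good indices. Then
$$e^{(U-1)G}w_{\alpha_l}(\mathbf y^{(l)})\le w_{\alpha_i}(\mathbf y^{(i)})\le(Cn^t)^{N/2}w_{\alpha_i}(\mathbf y^{(l)})\le(Cn^t)^{N/2}e^\lambda w_{\alpha_l}(\mathbf y^{(l)}).$$
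Here $w_{\alpha_l}(\mathbf y^{(l)})>0$, because $\Lambda^{(l)}$ is finite. Since $J\to\infty$ and $Jd/n\to\kappa$, it follows that $U/J\le c/(1-\zeta)+o(1)$ on $\Omega$. Taking expectations, and using $U\le J$ outside $\Omega$, proves the theorem. □

*Proof of Theorem 5.* Let $w_\alpha$ be as in (15) with $\omega_i=(1+g)^{-1/2}$. Since $u=r$ and $\gamma<1$, (16) holds for every $C_0$. The posterior probabilities are now proportional to $w_\alpha\pi_\alpha$, where $\pi_\alpha$ is the posterior probability of $\mathcal E$ given $M_\alpha$ under the untruncated prior.

Put $a=g/(1+g)$, and let $\hat{\boldsymbol\beta}$ be the least squares estimate under $M_\alpha$. A draw from that untruncated posterior has the form
$$\tilde\sigma^2=aS_\alpha/W,\quad W\sim\chi^2_N,\qquad\tilde{\boldsymbol\beta}\,|\,\tilde\sigma\sim N\big(a\hat{\boldsymbol\beta},\,a\tilde\sigma^2(\mathbf X_\alpha'\mathbf X_\alpha)^{-1}\big).\tag{25}$$

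First let $\alpha=\alpha_c$. With probability tending to one, $S_{\alpha_c}\le Cn^{1+t}/g$ and $\sqrt n\max_j|\hat\beta_j-\beta_j|\le C\sqrt{\log n}$. Then, with posterior probability tending to one,
$$\tilde\sigma^2\le Cn^t/g,\qquad\sqrt n\max_j|\tilde\beta_j-a\hat\beta_j|\le C\tilde\sigma\sqrt{\log n}=o(n^{t/2}).$$
These imply $n\tilde\beta_j^2\ge n^t/2\ge\sqrt g\,\tilde\sigma^2$ for all $j\in\alpha_c$. Thus $\pi_{\alpha_c}\to1$ in probability.

It remains to show that, on the event of Lemma 1, every non-negligible $\alpha\ne\alpha_c$ satisfies
$$w_\alpha\pi_\alpha\le n^{-2q}w_{\alpha_c}.\tag{26}$$
This suffices, because $\sum_{\alpha\ne\alpha_c}n^{-2q}=(1+n^{-2})^p-1\to0$.

By Lemma 1, $w_{\alpha^+}/w_{\alpha_c}\le\exp\{NQ_\alpha/(2S_{\alpha^+})\}\le n^{C_2d}$ for a constant $C_2$. If $d\le h$, Lemma 2 with $A=C_2+4$ gives (26). If $d>h$, then (19) gives
$$w_\alpha/w_{\alpha_c}\le n^{Cd}\exp\{-ND_\alpha/(2S_\alpha)\},\tag{27}$$
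which implies (26) when $D_\alpha\ge dg^{1/4}S_\alpha/n$.

Suppose finally that $d>h$ and $D_\alpha<dg^{1/4}S_\alpha/n$. The vector $(I-P_{\alpha_c})P_\alpha\mathbf y$ has coefficient $\hat\beta_j$ on $\mathbf x_j$ for each $j\in\alpha\setminus\alpha_c$. So (C.1) and Lemma 1 give
$$\sqrt{n/B}\,\|\hat{\boldsymbol\beta}_{\alpha\setminus\alpha_c}\|\le\|(I-P_{\alpha_c})P_\alpha\mathbf y\|\le\sqrt{Q_\alpha}+\sqrt{D_\alpha}\le2\big(dg^{1/4}S_\alpha/n\big)^{1/2}.$$
By (25), there is a variable $W'\sim\chi^2_d$ such that
$$\sqrt n\,\|\tilde{\boldsymbol\beta}_{\alpha\setminus\alpha_c}\|/\tilde\sigma\le2\big(Bdg^{1/4}W/n\big)^{1/2}+(BW')^{1/2}.$$
On $\mathcal E$ the left side is at least $\sqrt d\,g^{1/4}$. This requires $W\ge ng^{1/4}/(16B)$ or $W'\ge d\sqrt g/(4B)$. By (13), $\pi_\alpha\le2\exp(-\delta dg^{1/4})$. Together with (27), this proves (26). □
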